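\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\def\O{\mathcal{O}}
\def\kk{\mathbb{K}}
\def\BB{\mathcal{B}}
\def\mm{\mathfrak{m}}
\def\MM{\mathsf{M}}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\pair}{pair}
\DeclareMathOperator{\word}{word}

\begin{document}
\title{Superfast solution of Toeplitz systems in place}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve an arbitrary invertible Toeplitz system $T\,u=g$ of size $n$, over any
field, inside the registers which hold the data. The algorithm is
deterministic. It overwrites $g$ by $u$, and it modifies the entries of $T$ but
restores them. For every fixed $c$, it needs only $\O(n/\log^c n)$ additional
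field registers to reach the superfast bound $\O(\MM(n)\log n)$, which is
$\O(n\log^2n)$ when the FFT is available. If $u$ goes to a separate output
array, the same bound holds with $\O(1)$ additional field registers. With no
output array and $\O(1)$ additional field registers, the cost is
$n\,2^{\O(\sqrt{\log n})}$. All versions also use $\O(\log n)$ index registers.
\end{abstract}

\maketitle

\section{Introduction}

Toeplitz systems occur in signal processing, in coding theory and throughout
computer algebra. Such a system of size $n$ is described by $3n-1$ scalars. It is
natural to ask for a solver whose running time and whose memory are both close to
this number.

Superfast solvers go back to \cite{BA80,BGY80}. Khalil, Mourrain and Schatzman
\cite{KMS13} obtain the solution as a remainder modulo two generators of a module
of syzygies, and compute the generators and the remainder with $\O(n\log^2n)$
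operations. Over a general field this reads $\O(\MM(n)\log n)$, where $\MM(n)$ is
the cost of a polynomial product. Later work has lowered the constant in the
underlying half-gcd computation \cite{vdH,NST26} and has given deterministic
algorithms for any displacement rank \cite{KN26}. In exact complex arithmetic,
the Fourier transform itself has been brought slightly below $n\log n$
\cite{OAI26}. The solvers just cited build generators or polynomial matrices of
size proportional to $n$ next to the data. They need $\Omega(n)$ additional
registers.

Simpler polynomial operations can be done with much less. Fast algorithms which
use only the output array as work space are known for products
\cite{HR10,GGR19}, and for division, evaluation and interpolation \cite{GGR20}.
Dumas and Grenet \cite{DG24a,DG24b} allow the input to be modified, provided it
is restored. In this model they treat accumulated products, remainders and
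\emph{triangular} Toeplitz systems. This is the closest work to ours, and we adopt
its model. Related results with borrowed memory concern general linear algebra
\cite{CGMPS25} and the Fourier transform \cite{MSW26}. For general Toeplitz
systems, we know of no earlier subquadratic solver with $o(n)$ additional
registers.

In this paper, we strengthen the result of \cite{KMS13} by removing most or all of
its work space. Let $T$ be any invertible Toeplitz matrix over any field, stored
in writable registers. We compute $T^{-1}g$ deterministically, and restore $T$,
within the following bounds (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). Here $c>0$ is any constant, and each algorithm also
uses $\O(\log n)$ index registers.
\begin{center}
\begin{tabular}{lll}
the solution is written & additional field registers & cost\\ \hline
over $g$ & $\O(n/\log^c n)$ & $\O(\MM(n)\log n)$\\
to a separate array & $\O(1)$ & $\O(\MM(n)\log n)$\\
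over $g$ & $\O(1)$ & $n\,2^{\O(\sqrt{\log n})}$
\end{tabular}
\end{center}
The gain is in memory: we do not lower the number of operations. In the last line
the whole computation takes place in $3n+\O(1)$ field registers, and the cost is
almost linear rather than quasi-linear.

The difficulty is that the $2\times2$ matrix of generators depends on $2n$
parameters but has about $4n$ coefficients, so there is no room to write it down.
We use three encodings of this matrix, each in exactly $2n$ registers. We show
that a factor can be split off in place by a bounded number of changes of encoding
of that factor alone. The changes of encoding and the modular product are then
computed by a common recursion. The link between Hankel matrices and continued
fractions on which this rests is classical \cite{BGY80,GL83}. The use of registers
with unknown contents comes from \cite{BC92,BCKLS14}. The use of a wide and shallow
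recursion to absorb a constant loss per level comes from reversible computation
\cite{Ben89}.

Let $\kk$ be a field. Our machine has \emph{field registers}, each holding an
element of $\kk$, and \emph{index registers} of $\O(\log n)$ bits. A step is a
field operation, a copy, an assignment of $0$ or $1$, a test for zero, or an
operation on indices. The cost is the number of steps. We assume that polynomials
of length $m$ can be multiplied in $\MM(m)$ steps with $\O(m)$ field registers and
$\O(\log m)$ index registers, that $\MM(m)/m$ is non-decreasing, and that
$\MM(2m)=\O(\MM(m))$. One can take $\MM(m)=\O(m\log m\log\log m)$ over every field
\cite{CK91}, and $\MM(m)=\O(m\log m)$ when suitable roots of unity are given.
Logarithms are in base $2$.

We put $z=1/x$ and $\mm=z\,\kk[[z]]$. For $f\in\kk((z))$ we write $f=f^++f^-$ with
$f^+\in\kk[x]$ and $f^-\in\mm$, and $\deg f$ is the largest exponent of $x$ in $f$.
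For $f=\sum_{i\ge1}f_iz^i\in\mm$, we put $[f]_L=(f_1,\dots,f_L)$. A \emph{unit} is
an element of $\kk[[z]]$ with non-zero constant term. If $Q$ is monic of degree
$m$, then $\hat Q=x^{-m}Q$ is a unit. We denote by $\kk[x]_{<m}$ the polynomials of
degree $<m$.

Polynomials and series are stored by decreasing powers of $x$, and the leading $1$
of a monic polynomial is omitted. When an array is multiplied or divided by a unit,
it is read as a truncated series in $z$. For instance, dividing the array of
$X\in\kk[x]_{<m}$ by $\hat Q$ gives $[X/Q]_m$.

\section{Generators and Toeplitz matrices}

Let $T=(t_{i-j})_{0\le i,j<n}$ and $g\in\kk^n$. We consider the following problem.

\begin{prob}\label{pb:main}
Given registers holding $t_{-n+1},\dots,t_{n-1}$ and $g$, decide whether $T$ is
invertible, and if so replace $g$ by $u=T^{-1}g$. At the end, the registers of $T$
must hold their initial values.
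\end{prob}

\subsection{Generator matrices}

\begin{defn}
Let $\BB$ be the set of polynomial matrices
$$
B=\begin{pmatrix}Q&-R\\P&-S\end{pmatrix},\qquad PR-QS=1,
$$
with $Q$ monic, $\deg P<\deg Q$ and $\deg R<\deg Q$. We put $\deg B=\deg Q$. The
\emph{dual} $B^*$ is obtained by exchanging $P$ and $R$.
\end{defn}

The only element of degree $0$ is the identity. If $\deg B=m\ge1$, then $R$ is the
inverse of $P$ modulo $Q$ and $\deg S\le m-2$. Thus $B$ is determined by its first
column, which can be any coprime pair with $Q$ monic and $\deg P<\deg Q$.

\begin{prop}\label{prop:monoid}
If $B_1,B_2\in\BB$, then $B_1B_2\in\BB$, $\deg B_1B_2=\deg B_1+\deg B_2$ and
$(B_1B_2)^*=B_2^*B_1^*$.
\end{prop}
\begin{proof}
The product has determinant $1$, and its entries are $Q=Q_1Q_2-R_1P_2$,
$P=P_1Q_2-S_1P_2$ and $R=Q_1R_2-R_1S_2$. This gives the degrees. Moreover
$B^*=DB^TD$ with $D=\mathrm{diag}(1,-1)$.
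\end{proof}

We let $\BB$ act on $\mm$ by $B\cdot\varphi=(P-S\varphi)/(Q-R\varphi)$. This is the
projective action on the column $(1,\varphi)^T$. Since $PR-QS=1$, we have
\begin{equation}\label{eq:action}
B\cdot\varphi=\frac PQ+\frac{\varphi}{Q\,(Q-R\varphi)},\qquad
B\cdot\varphi-B\cdot\psi=\frac{\varphi-\psi}{(Q-R\varphi)(Q-R\psi)}.
\end{equation}
We say that $B$ is a \emph{prefix} of $f\in\mm$ if $f=B\cdot\varphi$ for some
$\varphi\in\mm$.

\begin{prop}\label{prop:prefix}
Let $\deg B=m$. Then $B$ is a prefix of $f$ if and only if $[f]_{2m}=[P/Q]_{2m}$.
If $f=B\cdot\varphi$ and $L\ge2m$, then $[f]_L$ and $[\varphi]_{L-2m}$ determine
each other.
\end{prop}
\begin{proof}
The leading term of $Q-R\varphi$ is $x^m$. By \eqref{eq:action}, the condition is
therefore necessary, and the last assertion holds. Conversely, if $e=f-P/Q$ has
degree $<-2m$, then $\varphi=eQ^2/(1+eQR)$ lies in $\mm$ and $B\cdot\varphi=f$.
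\end{proof}

An \emph{atom} is an element of $\BB$ of the form
$$
A(\beta,q)=\begin{pmatrix}q&-1/\beta\\ \beta&0\end{pmatrix},\qquad
\beta\in\kk\setminus\{0\},\quad q\text{ monic},\quad\deg q\ge1 .
$$
Its dual is $A(1/\beta,q)$.

\begin{prop}\label{prop:atoms}
A non-zero $f\in\mm$ has exactly one atom as a prefix, and its degree is
$-\deg f$. Every $B\in\BB$ is a product of atoms in a unique way. The prefixes of
$f$ are the initial products $A_1\cdots A_j$ of a single sequence of atoms, finite
or infinite.
\end{prop}
\begin{proof}
The equation $f=A(\beta,q)\cdot\varphi$ means
\begin{equation}\label{eq:atom}
1/f=q/\beta-\varphi/\beta^2 .
\end{equation}
So $\beta$ must be the leading coefficient of $f$, $q=(\beta/f)^+$ and
$\varphi=-\beta\,(\beta/f)^-$. This proves the first assertion.

Let $\deg B\ge1$, and let $A=A(\beta,q)$ be the atom attached to $P/Q$. Then $q$ is
the quotient of $Q$ by $P/\beta$, and
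\begin{equation}\label{eq:euclid}
A^{-1}\begin{pmatrix}Q\\P\end{pmatrix}
=\begin{pmatrix}P/\beta\\-\beta\,(Q\bmod P/\beta)\end{pmatrix}.
\end{equation}
This is the first column of some $B'\in\BB$ of smaller degree. Since $B$ and $AB'$
have the same first column, they are equal. By induction, $B$ is a product of
atoms.

If $f=A_1\cdots A_j\cdot\varphi$, the first assertion determines $A_1,A_2,\dots$
successively. This gives the description of the prefixes and, for $f=B\cdot0$,
the uniqueness of the factorization.
\end{proof}

\subsection{The solution as a remainder}

From $T$ we define
$$
f_T=\sum_{l=1}^{2n-1}t_{l-n}z^l\in\mm .
$$
The array $[f_T]_{2n}$ consists of the registers of $T$, followed by one zero.

\begin{thm}\label{thm:remainder}
The matrix $T$ is invertible if and only if $f_T$ has a prefix $B$ of degree $n$.
In this case, let $G\in\kk[x]_{<n}$ be defined by $[G/Q]_n=g$. Then $u=T^{-1}g$ is
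given by
$$
\sum_{j=0}^{n-1}u_jx^{n-1-j}=GR\bmod Q .
$$
\end{thm}
\begin{proof}
For $u\in\kk^n$, put $v=\sum_ju_jx^{n-1-j}$. The coefficient of $z^{i+1}$ in $vf_T$
is $\sum_jt_{i-j}u_j$, so that $Tu=[(vf_T)^-]_n$.

Suppose that $Q$ is monic of degree $n$, that $\deg P<n$, and that
$[f_T]_{2n}=[P/Q]_{2n}$. Then
\begin{equation}\label{eq:Tu}
Tu=\bigl[(vP\bmod Q)/Q\bigr]_n .
\end{equation}
Hence $T$ is invertible exactly when $P$ and $Q$ are coprime, and $Tu=g$ then means
$vP\equiv G\pmod Q$. This proves the ``if'' part and the formula.

If $T$ is invertible, there is a monic $Q$ of degree $n$ with $[(Qf_T)^-]_n=0$.
Take $P=(Qf_T)^+$. Then $[f_T]_{2n}=[P/Q]_{2n}$, and $P,Q$ are coprime by
\eqref{eq:Tu}. We conclude by Proposition~\ref{prop:prefix}.
\end{proof}

\begin{rem}
Put $F=x^{2n}f_T$. As $B$ is unimodular, the vectors $(Q,-P,x^{2n}P-QF)$ and
$(R,-S,x^{2n}S-RF)$ form a basis of the syzygies of $(F,x^{2n},1)$, and both have
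degree $n$. So $B$ plays the role of the $n$-basis of \cite{KMS13}, and
Theorem~\ref{thm:remainder} that of the division by this basis.
\end{rem}

\section{Products and Euclidean division in place}

From now on we fix $n\ge3$ and integers $k,h$ with $3\le k\le n$ and
$0\le h\le\lceil\log_kn\rceil$. We put
$$
\sigma=\lceil n/k^h\rceil,\qquad \mu=\MM(n)/n,\qquad \pi=6^hk^4\mu .
$$
\emph{In place} means that, besides the operands, we use $\O(\log n)$ index
registers and one common \emph{scratch area} of $\O(\sigma)$ field registers.
Operands which are not declared to change are restored. Some operations also
\emph{borrow} registers: these are disjoint from the operands, their contents are
arbitrary, and they are restored too. The constants in $\O(\cdot)$ do not depend on
$n,k,h$.

An operand may consist of a bounded number of intervals of registers, read in
either direction. An omitted leading $1$ is supplied in a scratch register. Adjacent
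intervals can be exchanged in linear time by three reversals, and we do so without
further mention.

The next proposition and parts (a)--(c) of the following one are variants of results
of \cite{DG24a,DG24b}. We prove them in the form we need, for every field and every
$\sigma$. Dividing the accumulator by an interpolation factor is an idea of
\cite{Gid19}. Evaluation at powers of the variable appears in \cite{BGTZ08}.

\begin{prop}\label{prop:product}
Let $A,X,Y\in\kk[z]$ be stored in disjoint arrays of lengths $L$, $L$ and $2L-1$,
with $L\le2n$. Then $Y\leftarrow Y\pm AX$ can be done in place in
$\O(3^hk^3\mu L)$ steps.
\end{prop}
\begin{proof}
If $L\le2\sigma$, we multiply in the scratch area. If $L<2k^3$, we use the schoolbook
method. Otherwise let $b=\lceil L/k\rceil\ge2k^2$, and write
$A=\sum_{i<k}A_iz^{bi}$ with $\deg A_i<b$. For $0\le j\le2k-2$, put
$A^{(j)}=\sum_iA_iz^{ij}$, which has degree $<b+2k^2\le2b$. Define $X^{(j)}$ in the
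same way. Lagrange interpolation at the distinct elements $1,z,\dots,z^{2k-2}$ of
$\kk(z)$ gives
$$
AX=\sum_j\lambda_jA^{(j)}X^{(j)},\qquad
\lambda_j=\prod_{i\ne j}\frac{z^b-z^i}{z^j-z^i}=z^{v_j}\varepsilon_j .
$$
Here $v_j=\sum_{i>j}(i-j)<b$, and $\varepsilon_j$ is, up to sign, a product of
$4k-4$ factors $(1-z^a)^{\pm1}$ with $a\ge1$. For each $j$, we divide $Y$ by
$\varepsilon_j$ modulo $z^{2L-1}$, add $\pm z^{v_j}A^{(j)}X^{(j)}$, and multiply by
$\varepsilon_j$ again. Each factor $(1-z^a)^{\pm1}$ takes one pass over $Y$. The added
term fits in $Y$, because $5b\le2L$.

To add this term, write $A^{(j)}=A'+z^bA''$ with $\deg A'<b$, and likewise
$X^{(j)}=X'+z^bX''$. We form $A'$ in the registers of $A_0$ by $\O(L)$ additions from
the other blocks, and $X'$ in those of $X_0$. The product $A'X'$ is added by a
recursive call. There remains $z^b(A''X^{(j)}+A'X'')$. The polynomials $A''$ and
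$X''$ have at most $2k^2$ coefficients, and each coefficient can be recomputed in
$\O(k)$ steps from the untouched blocks. So the schoolbook method adds this part in
$\O(k^2(b+k^3))=\O(k^2L)$ steps. We then restore $A_0$ and $X_0$.

Altogether we make $\O(k^3L)$ steps and $2k-1$ calls of length $b$, and
$(2k-1)b\le3L$. After $h$ levels the length is at most
$\lceil2n/k^h\rceil\le2\sigma$. The bound follows. Each level keeps $\O(1)$ indices
and no scratch value during its calls.
\end{proof}

\begin{prop}\label{prop:basic}
On disjoint arrays of length at most $L\le2n$, each of the following operations, and
its inverse, can be done in place in $\O(\pi L)$ steps.
\begin{enumerate}
\item[(a)] Add to $Y$ a run of consecutive coefficients of $AX$.
\item[(b)] Multiply $X$ by a unit $U$.
\item[(c)] Replace $X$ by its quotient and its remainder by a monic polynomial $Q$.
\item[(d)] Add $(AX/Q)^+$ to $Y$, where $Q$ is monic, $\deg A<\deg Q$, and $Y$ is as
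long as $X$.
\item[(e)] Add to $Y$ the coefficients of $z^o,z^{o+1},\dots,z^{L-1}$ in $A/U$, where
$U$ is a unit. This borrows $o$ registers.
\item[(f)] Replace a unit $X$ of length $L$ by $1/X\bmod z^L$. This borrows
$\lceil L/2\rceil$ registers.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\Lambda=1+h\log k$. We have $3^hk^3\mu\Lambda^2=\O(\pi)$.

(a) The pairs $(i,j)$ for which $A_iX_j$ contributes form the intersection of a
rectangle and a strip. Cover this region by a square whose side is a power of $2$,
and subdivide recursively. A square outside the region is dropped. A square inside it
is a full product, to which Proposition~\ref{prop:product} applies. Any other square
is treated in the scratch area if its side is at most $\sigma$, and is cut in four
otherwise. The boundary of the region has a bounded number of sides, so $\O(L/w)$
squares of side $w$ are visited. There are $\O(\Lambda)$ values of $w$, and the cost is
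$\O(3^hk^3\mu\Lambda L)$.

(b) Cut $X=X_0+z^\ell X_1$ in halves. Multiply $X_1$ by $U$ recursively, add to it the
relevant coefficients of $UX_0$ by (a), and multiply $X_0$ by $U$ recursively. Lengths
at most $\sigma$ are treated in the scratch area. There are $\O(\Lambda)$ levels.
Division is done by the inverse steps in reverse order.

(c) Dividing the leading coefficients of $X$ by $\hat Q$ gives the quotient. By (a),
subtract from the other coefficients those of the product of the quotient and $Q$.

(d) Let $m=\deg Q$. Dividing $X$ by $\hat Q$ gives the terms of $X/Q$ of degree
$\ge-m$. The other terms do not contribute to $(AX/Q)^+$. Apply (a), then restore $X$.

(e) Let $D$ be the borrowed array. Multiply the concatenation $(D,Y)$ by $U$, add $A$,
and divide by $U$. This adds $A/U\bmod z^L$ to $(D,Y)$. In the same way, subtract
$A/U\bmod z^o$ from $D$.

(f) For $L=1$, invert a scalar. Otherwise write $X=X_0+z^\ell X_1$ with
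$\ell=\lceil L/2\rceil$. Then
$$
1/X\equiv1/X_0-z^\ell X_1/X_0^2\pmod{z^L}.
$$
Replace $X_1$ by $-X_1/X_0^2$ using (b). Add to it the coefficients of
$z^\ell,\dots,z^{L-1}$ in $1/X_0$ using (e). Continue with $X_0$. The costs form a
geometric series.
\end{proof}

We need one more operation. Let $q,q'$ be monic of degrees $m,m'\ge1$, with
$m+m'\le n$, and let $\deg r<m$ and $\deg r'<m'$. For $U\in\kk[x]_{<m}$ and
$V\in\kk[x]_{<m'}$, we define
$$
\Theta_{q,r;\,q',r'}(U,V)=U+Vq-(Vr'/q')^+\,r\ \in\kk[x]_{<m+m'} .
$$

\begin{prop}\label{prop:theta}
The map $\Theta_{q,r;\,q',r'}$ is bijective. Given $q,r,q',r'$, this map and its
inverse can be applied in place in $\O(\pi(m+m'))$ steps, without borrowing registers.
\end{prop}
\begin{proof}
Put $Z=(Vr'/q')^+$. The $m$ low coefficients of the result are those of $U+Vq-Zr$. We
add $Vq\bmod x^m$ to $U$ by (a). To subtract $Zr\bmod x^m$, we first replace $r'$ by
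$[r'/q']_{m'}$. Then $Z$ is a run of coefficients of the product of this array by $V$.
Read the $m'$ registers of $q'$ as a polynomial $D\in\kk[x]_{<m'}$, and perform
\begin{gather*}
U\leftarrow U+(Dr\bmod x^m),\qquad D\leftarrow D+Z,\\
U\leftarrow U-(Dr\bmod x^m),\qquad D\leftarrow D-Z .
\end{gather*}
Then restore $r'$.

For the high coefficients, let $b=q'-(rr'/q)^+$, which is monic of degree $m'$. We have
$$
Vq-Zr=V\,\frac{bq}{q'}-\frac{Vq}{q'}\Bigl(\frac{rr'}q\Bigr)^-
+r\Bigl(\frac{Vr'}{q'}\Bigr)^- ,
$$
and the last two terms have degree at most $m-2$. So the $m'$ high coefficients are
obtained by multiplying $V$ by $\hat q\,\hat b/\hat q'$. For the factor $\hat b$, we turn
$q'$ into $b$ by (d), multiply, and turn it back. Every step is invertible at the same
cost.
\end{proof}

\section{Construction of the generators in place}

\begin{defn}
An element $B\in\BB$ of degree $m$ has three \emph{encodings} in $2m$ registers:
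\begin{itemize}
\item $\mom(B)=[P/Q]_{2m}$;
\item $\pair(B)$, the array of $P$ followed by the array of $Q$;
\item $\word(B)$, the concatenation of $\pair(A_1),\dots,\pair(A_j)$, where
$B=A_1\cdots A_j$ is the factorization into atoms.
\end{itemize}
\end{defn}

For an atom of degree $d$, the array $\pair(A(\beta,q))$ consists of $d-1$ zeros, then
$\beta\ne0$, then $d$ coefficients of $q$. A word can therefore be parsed from the left,
and no list of degrees has to be stored. We pass from $\word(B)$ to $\word(B^*)$ in $\O(m)$
steps: we invert each $\beta$, reverse the array of each atom, and reverse the whole array.

\begin{prob}\label{pb:ops}
Perform in place the following \emph{operations of order $m$}.
\begin{enumerate}
\item[(W)] Replace $[f]_{2m}$ by $(\word(B),[\varphi]_{2(m-\deg B)})$, where
$f=B\cdot\varphi$ and $B$ is the longest prefix of $f$ of degree at most $m$. Also perform
the inverse operation.
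\item[(P)] For $\deg B=m$, replace $\pair(B)$ by $\word(B)$. Also perform the inverse
operation.
\item[(X)] Given $\pair(B)$ with $\deg B=m$, replace $Y\in\kk[x]_{<m}$ by $YP\bmod Q$.
\end{enumerate}
\end{prob}

The operation (W) is well defined by Propositions~\ref{prop:prefix} and~\ref{prop:atoms}.
If $r=m-\deg B$, the first $r$ entries of $[\varphi]_{2r}$ vanish, since otherwise one more
atom would fit. So the end of the word, and $\deg B$, are found by parsing. If $\deg B=m$,
then (W) turns $\mom(B)$ into $\word(B)$.

A \emph{conversion} of $B$ is the passage between two encodings of $B$ or $B^*$. It takes
$\O(1)$ operations of order $\deg B$ and $\O(\deg B)$ further steps.

Throughout this section, the orders are at most $n$, and we may borrow $n$ fixed registers
which are disjoint from the array holding the encodings. Operations (e) and (f) of
Proposition~\ref{prop:basic} will only be applied to parts of that array. Hence the borrowed
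registers may be those of the vector $Y$ in (X).

\subsection{Splitting off a factor}

\begin{prop}\label{prop:splitatom}
Let $A=A(\beta,q)$ have degree $d$.
\begin{enumerate}
\item If $f=A\cdot\varphi$ and $2d\le L\le2n$, we can pass in place from $[f]_L$ to
$(\word(A),[\varphi]_{L-2d})$, and back, in $\O(\pi L)$ steps.
\item If $N=AN'$ has degree $\nu$, we can pass in place from $\pair(N)$ to
$(\word(A),\pair(N'))$, and back, in $\O(\pi\nu)$ steps.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The array starts with $d-1$ zeros. Inverting the rest by (f) gives the coefficients of
$x^d,\dots,x^{2d-L}$ in $1/f$. By \eqref{eq:atom}, it remains to replace the first of them by
its inverse $\beta$, to multiply the next $d$ by $\beta$, and the others by $-\beta^2$.

(2) By \eqref{eq:euclid}, this is one Euclidean division, done by (c), and two scalings. The
scalar $\beta$ stays in the register of the leading coefficient of $P$.
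\end{proof}

For a general factor $B$, the formulas involve $P$, $Q$ and $R$, which do not fit together in
the registers of $B$. We arrange the steps so that each one reads either $\pair(B)$ or
$\pair(B^*)$.

\begin{prop}\label{prop:splitmom}
Let $f=B\cdot\varphi$, with $\deg B=m$, $2\le2m\le n$ and $2m\le L\le2n$. We can pass in place
from $[f]_L$ to $(\word(B),[\varphi]_{L-2m})$, and back, with $\O(1)$ operations of order $m$
and $\O(\pi L)$ further steps.
\end{prop}
\begin{proof}
Call the first $2m$ registers the head, and the other $L'=L-2m$ the tail. The head holds
$\mom(B)$. We convert it to $\pair(B)$. By (e), we subtract from the tail the entries
$2m+1,\dots,L$ of $[P/Q]_L$. We then multiply the tail twice by $\hat Q$. By
\eqref{eq:action}, it now holds $[\psi]_{L'}$, where
$$
\psi=Q^2\Bigl(f-\frac PQ\Bigr)=\frac{\varphi}{1-\varphi R/Q}.
$$
The series $\psi$ and $\varphi$ have the same leading term. If the tail is zero, it is
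therefore equal to $[\varphi]_{L'}$.

Otherwise, let $d$ be the position of its first non-zero entry. We have
$1/\varphi=1/\psi+R/Q$. Inverting the tail from position $d$ on gives the coefficients of
$x^d,\dots,x^{2d-L'}$ in $1/\psi$. We convert the head to $\pair(B^*)$. If $L'>2d$, we add
$[R/Q]_{L'-2d}$ to the coefficients of negative degree, by (e). A second inversion gives
$[\varphi]_{L'}$.

In both cases we finish by converting the head to $\word(B)$. The zero test and the position
$d$ can be read from $[\varphi]_{L'}$ as well as from $[\psi]_{L'}$, so the steps can be run
backwards.
\end{proof}

In the next two propositions, $N=BN'$ has degree $\nu$ and $\deg B=m\ge1$. We denote by
$(a,c)^T$ and $(a',c')^T$ the first columns of $N$ and $N'$. Thus
\begin{equation}\label{eq:columns}
a=Qa'-Rc',\qquad a'=Rc-Sa,\qquad c'=Qc-Pa .
\end{equation}

\begin{prop}\label{prop:splitpair}
If $2m\le\nu$, we can pass in place from $(\word(B),\pair(N'))$ to $\pair(N)$, and back, with
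$\O(1)$ operations of order $m$ and $\O(\pi\nu)$ further steps.
\end{prop}
\begin{proof}
We first build $a$. We convert $\word(B)$ to $\pair(B^*)$. By \eqref{eq:columns}, the quotient
of $a$ by $Q$ is $a'-(Rc'/Q)^+$. We form it in the registers of $a'$ by (d). Next we divide by
(c):
$$
c'=\gamma Q+\rho ,
$$
where $\gamma$ occupies $\nu-2m$ registers and $\rho$ occupies $m$ registers. The remainder of
$a$ by $Q$ is $-R\rho\bmod Q$. We form it in the registers of $\rho$ by the operation (X) for
$B^*$ and a change of sign. The inverse of (c) now gives $a$. At this point the registers hold
an encoding of $B^*$, the polynomial $\gamma$, and $a$.

We then build $c$. By \eqref{eq:columns},
$$
\frac ca=\frac PQ+\frac\gamma a+\frac{\rho}{Qa},
$$
where $\deg(\gamma/a)<-2m$ and the last term has degree $<-\nu$. Dividing the array of $\gamma$
by $\hat a$ gives the entries $2m+1,\dots,\nu$ of $[\gamma/a]_\nu$. We convert $\pair(B^*)$ to
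$\pair(B)$, and add the entries $2m+1,\dots,\nu$ of $[P/Q]_\nu$ by (e). We convert $\pair(B)$ to
$\mom(B)$. The registers of $B$ and of $\gamma$ together now hold $[c/a]_\nu$, and multiplication
by $\hat a$ gives $c$.

Given $m$ and $\nu$, each step can be undone. In particular, the operation (X) for $B^*$ is undone
by the operation (X) for $B$, between two conversions.
\end{proof}

The modular product splits as follows. No condition on $m$ is needed other than $m<\nu$.

\begin{prop}\label{prop:splitprod}
Let $m<\nu$, let $Y\in\kk[x]_{<\nu}$, and write $Y=\Theta_{Q,R;\,a',c'}(Y_0,Y')$. Then
$$
Yc\bmod a=\Theta_{a',c';\,Q,R}\bigl(Y'c'\bmod a',\ Y_0P\bmod Q\bigr).
$$
\end{prop}
\begin{proof}
Modulo $a$, we have $Rc\equiv a'$ and $Qc\equiv c'$ by \eqref{eq:columns}. Put
$Z=(Y'c'/a')^+$. Since $Y=Y_0+Y'Q-ZR$, we get
$$
Yc\equiv Y_0c+Y'c'-Za'=Y_0c+(Y'c'\bmod a').
$$
Let $\alpha=Y_0P\bmod Q$. Then $\alpha R\equiv Y_0\pmod Q$, that is,
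$Y_0=\alpha R-(\alpha R/Q)^+Q$. Hence
$$
Y_0c\equiv\alpha a'-(\alpha R/Q)^+c'\pmod a .
$$
So the two sides of the claimed identity are congruent modulo $a$, and both have degree $<\nu$.
\end{proof}

\subsection{The recursion}

\begin{thm}\label{thm:ops}
There is an absolute constant $C$ such that every operation of order $m\le n$ in
Problem~\ref{pb:ops} can be done in place, with $n$ borrowed registers, in
$\O\bigl(C^h\mu\,m\,(\log n+k^5)\bigr)$ steps.
\end{thm}
\begin{proof}
\emph{Small orders.} If $m\le\sigma$, we use classical algorithms in the scratch area
\cite[Chapters 9 and 11]{GG13}. The half-gcd algorithm gives the successive Euclidean quotients of
total degree at most $m$, and hence the atoms, after normalization. A divide-and-conquer product
recovers $B$ from its atoms. What remains are products and divisions of polynomials and series. The
cost is $\O(\MM(m)\log2m)$. When the recursions are run depth first and the quotients are stored as a
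word, they use $\O(m)$ field registers and $\O(\log2m)$ indices.

\emph{Cutting into pieces.} Let $m>\sigma$ and $\ell=\lfloor m/2k\rfloor$. We cut the sequence of
atoms of $B$ into pieces, from the left. Let $\nu$ be $m$ minus the total degree of the pieces already
taken. As long as $\nu>2\ell$ and some atoms remain, we take two more pieces:
\begin{itemize}
\item a \emph{block}, which is the longest run of the next atoms with total degree at most $\ell$
(it is skipped if it is empty);
\item the single atom which follows the block, if there is one.
\end{itemize}
A block and the following atom have total degree at least $\ell+1>m/2k$. So there are $\O(k)$ pieces.
At the end, either no atom remains or $\nu\le2\ell\le m/k$.

\emph{Operation} (W). We keep the pieces already taken in the form of a word, followed by
$[\varphi]_{2\nu}$, where $\varphi$ is the remaining series. To find the next block, we apply (W) of
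order $\ell$ to $[\varphi]_{2\ell}$, read the degree of the resulting word, and undo this operation. We
split off the block by Proposition~\ref{prop:splitmom}, and update $\varphi$ and $\nu$. A further atom
belongs to $B$ exactly when $[\varphi]_\nu\ne0$. If there is none, we are done. Otherwise we split it
off by Proposition~\ref{prop:splitatom}. When $\nu\le2\ell$, we finish by one call to (W) of order
$\nu$.

\emph{Operation} (P). We keep a word, followed by $\pair(N)$, where $N$ is the product of the remaining
atoms. Its first column is $(a,c)^T$. To find the next block, we replace $c$ by $[c/a]_\nu$, examine the
first $2\ell$ entries with (W) as above, and restore $c$. The block has degree at most $\ell<\nu/2$, so
Proposition~\ref{prop:splitpair} splits it off. Single atoms are split off by
Proposition~\ref{prop:splitatom}. When $\nu\le2\ell$, we finish by one call to (P) of order $\nu$.

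\emph{The inverses of} (W) \emph{and} (P). We undo the last call, if there is one, and then merge the
pieces from right to left by the same propositions. The cuts depend only on $m$ and on the degrees of the
atoms. Everything to the left of the current cut is still a word. So we find the preceding cut, and the
type of the piece, by one scan of $\O(m)$ steps from the left. The cuts need not be stored.

\emph{Operation} (X). We make the same pass from left to right as for (P). Suppose that a piece $E$ has
just been split off from $N=EN'$, with $\deg N'\ge1$, and that the current vector is $Y$. We convert $E$ to
$\pair(E^*)$, and replace $Y$ by the pair $(Y_0,Y')$ of Proposition~\ref{prop:splitprod}, using
Proposition~\ref{prop:theta}. We convert to $\pair(E)$, apply (X) for $E$ to $Y_0$, and return to
$\word(E)$. We continue with $N'$ and $Y'$. If $N'$ is the identity, we simply apply (X) for $E$ to $Y$.

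When $\nu\le2\ell$, we apply (X) of order $\nu$ to what remains. We then go back from right to left, finding
the cuts by scans. For each piece $E$ with $\deg N'\ge1$, we convert to $\pair(E^*)$, combine the two partial
results by the second map $\Theta$ of Proposition~\ref{prop:splitprod}, and return to $\word(E)$. Each piece
is then merged with $N'$. The result is correct by Proposition~\ref{prop:splitprod}, and the original pair is
restored.

If $E$ is a single atom $A(\beta,q)$, its degree may be large, but it needs no recursive call. Indeed
$\word(E)=\pair(E)$, its dual is obtained by inverting $\beta$, and (X) is the multiplication by $\beta$.

\emph{Cost.} In all cases, an operation of order $m>\sigma$ makes $\O(k\pi m)$ steps and at most $c_0k$
recursive calls of order at most $m/k$, where $c_0\ge2$ is an absolute constant. The depth is at most $h$. The
orders at depth $j$ add up to at most $c_0^jm$. The total cost is thus
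$$
\O\bigl(c_0^h\,m\,(k\pi+\mu\log n)\bigr),
$$
which is the stated bound with $C=6c_0$.

\emph{Memory.} During a recursive call, the caller keeps $\O(1)$ indices and nothing in the scratch area. The
operations of Section~3 and the small orders add $\O(\log n)$ indices at the bottom of the stack. Operation (e)
is used with $o\le n$, and (f) with $L\le2n$, so $n$ borrowed registers suffice.
\end{proof}

\subsection{Solution of the system}

\begin{thm}\label{thm:main}
Let $\kk$ be any field, $3\le k\le n$ and $0\le h\le\lceil\log_kn\rceil$. Problem~\ref{pb:main} can be solved
deterministically, for every Toeplitz matrix of size $n$, in
$$
\O\bigl(C^h\,\MM(n)\,(\log n+k^5)\bigr)
$$
steps, with $\O(\lceil n/k^h\rceil)$ additional field registers and $\O(\log n)$ index registers. Here $C$ is an
absolute constant.
\end{thm}
\begin{proof}
We append one register holding $0$ to those of $T$, which gives $[f_T]_{2n}$. The borrowed registers are those of
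$g$. We apply (W) of order $n$, and obtain the word of a prefix $B$. If $\deg B<n$, then $T$ is singular by
Theorem~\ref{thm:remainder}; we undo (W) and stop.

Otherwise we convert $\word(B)$ to $\pair(B^*)$, which consists of $R$ and $Q$. Multiplying $g$ by $\hat Q$ gives
$G$. The operation (X) for $B^*$ replaces $G$ by $GR\bmod Q$. By Theorem~\ref{thm:remainder}, this array is
$(u_0,\dots,u_{n-1})$. Finally we convert $\pair(B^*)$ to $\mom(B)=[f_T]_{2n}$, which restores $T$. The bounds follow
from Theorem~\ref{thm:ops} and Proposition~\ref{prop:basic}.
\end{proof}

\begin{cor}\label{cor:main}
Over any field, and with $\O(\log n)$ index registers, an invertible Toeplitz system $T\,u=g$ of size $n$, given in
writable registers, can be solved deterministically in each of the following ways. The matrix $T$ is always restored.
\begin{enumerate}
\item For any fixed $c>0$: in $\O(\MM(n)\log n)$ steps, with $u$ written over $g$ and $\O(n/\log^cn)$ additional field
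registers.
\item In $\O(\MM(n)\log n)$ steps, with $u$ written to a separate read-write array of length $n$, with $g$ restored,
and with $\O(1)$ additional field registers.
\item In $n\,2^{\O(\sqrt{\log n})}$ steps, with $u$ written over $g$ and $\O(1)$ additional field registers.
\end{enumerate}
\end{cor}
\begin{proof}
We may assume that $n$ is large. For (1), take $k=\lceil(\log n)^{1/5}\rceil$ and $h=\lceil5c\rceil$. For (3), take
$k=2^{\lceil\sqrt{\log n}\,\rceil}$ and $h=\lceil\log_kn\rceil\le\lceil\sqrt{\log n}\,\rceil$, so that $\sigma=1$.

For (2), run (1) with $c=1$, using the output array as the scratch area. Then copy $u$ to the output array. It remains
to recompute $g=Tu$ in its own registers, which we do as in \cite{GGR19}. Suppose that $r$ entries of $g$ are still
missing, and let $w=\lfloor\epsilon r\rfloor$ for a small constant $\epsilon>0$. The next $w$ entries are a sum of
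$\lceil n/w\rceil$ products of a Toeplitz block of size at most $w$ by a vector. These need $\O(w)$ work registers, which
we take among the other $r-w$, and $\O(\MM(n))$ steps in all. After $\O(\log n)$ rounds, only $\O(1)$ entries are
missing, and we compute them directly.
\end{proof}

\begin{rem}
Let $Q$ be monic of degree $n$, and let $P,Y\in\kk[x]_{<n}$ with $P$ coprime to $Q$. The operation (X), applied to $B$ or
to $B^*$, overwrites $Y$ by $YP\bmod Q$ or by $YP^{-1}\bmod Q$. It restores $P$ and $Q$, and borrows only the registers of
$Y$. So the bounds (1) and (3) also hold for multiplication and division by an invertible element of $\kk[x]/(Q)$.
\end{rem}

\section{Conclusion}

We have shown that the generators attached to a Toeplitz matrix can be computed and used inside the registers of the
matrix itself, and then turned back into the matrix. This holds over every field and needs no assumption on the minors of
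$T$. The superfast bound $\O(\MM(n)\log n)$ is kept with $\O(n/\log^cn)$ additional field registers, or with $\O(1)$ of
them when there is an output array. Without an output array, $\O(1)$ additional field registers give an almost linear
cost.

The factor $2^{\O(\sqrt{\log n})}$ arises because each block is converted several times at each level. We do not know
whether it can be replaced by a power of $\log n$. Another open question is whether similar bounds hold when the entries
of $T$ are read-only.

\end{document}
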